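# Bounding typical likelihoods in two-level noisy-OR networks to within one nat per positive finding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic linear-time upper bound on likelihoods in two-level noisy-OR networks. In every such network, if the evidence is drawn from the network and has $k$ positive findings, the bound is within a factor $e^k/\delta$ of the truth with probability at least $1-\delta$. At any fixed depth we give a polynomial-time estimate, no longer a strict bound, whose typical log error is linear in $k$ and its mean. If certain random constraint problems are hard to refute, then no polynomial-time upper bound improves on the constant $e$, and at depth three none attains any constant.

## 1 INTRODUCTION

Noisy-OR networks describe how many independent causes produce many observable effects. The standard example is QMR-DT, with about 600 diseases and 4000 findings (Shwe et al., 1991). Its exact inference algorithm, Quickscore, takes time exponential in the number $k$ of positive findings (Heckerman, 1989). Approximate inference in belief networks is NP-hard (Dagum & Luby, 1993).

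Jaakkola and Jordan (1996) proposed that efficient variational bounds could be accurate in spite of this hardness. They tested the proposal on evidence sampled from the network, and later on QMR-DT cases (Jaakkola & Jordan, 1999). Two questions remained. Can an efficient bound be proved accurate on the evidence that a network actually generates? And is it necessary to confine upper bounds to two levels, as they did?

The guarantees known to us restrict the network or the evidence. Kearns and Saul (1998) and Ng and Jordan (2000) need weights that shrink with the number of parents. The reliability algorithm of Feng, Fu and Guo (2026) handles one positive finding. Recent set cover algorithms (Koana, Kumabe & Nederlof, 2026) need small sets and superpolynomial time. Bidirectional Monte Carlo (Grosse, Ghahramani & Adams, 2015) brackets the likelihood of simulated data, but it needs the hidden state and has no general polynomial-time guarantee on the width.

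We answer both questions with no condition on degrees, priors or link strengths. We assume that a fixed set of findings is observed and that their values are drawn from the network. Write $\bar k$ for the mean of $k$.

* In two-level networks, one pass over the edges gives a strict upper bound. Its log error is at most $k+\log(1/\delta)$ with probability $1-\delta$ (Theorem 1). On worst-case evidence this accuracy is NP-hard to attain.
* In networks with $n$ nodes and depth $D$, time $n^{O(D)}$ suffices to estimate the log-likelihood to within $O(D^2\log 2D)\,k+\bar k+O(1)$ at any fixed confidence (Theorem 6). This estimate is not a strict bound.
* Under a hypothesis on random constraint satisfaction, one nat per positive finding is optimal among polynomial-time upper bounds at two levels. At depth three no constant number of nats is attainable by such a bound (Theorem 7).

The two-level bound is a form of the capacity of Gurvits (2008). He proved that capacity determines every multilinear coefficient of degree $k$ of a strongly log-concave polynomial to within $e^k$. Noisy-OR polynomials are not strongly log-concave in general, and his conclusion fails for them. Our main observation is that it survives *on average*, with the same constant. The resulting algorithm uses multiplicative updates like those of Winnow (Littlestone, 1988) and online set cover (Alon et al., 2003).

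Section 2 treats two-level networks and Section 3 treats deeper ones. Section 4 gives the limits on efficient bounds, and Section 5 lists open questions. The longer derivations are in the appendices.

## 2 TWO-LEVEL NOISY-OR NETWORKS

The diseases $S_j\in\{0,1\}$ are independent, with priors $p_j$. The link from disease $j$ to finding $i$ is open ($Z_{ij}=1$) with probability $q_{ij}$, independently of everything else. A leak is a disease with prior one. Finding $i$ has

$$N_i=\sum_j S_jZ_{ij}$$

active causes, and it is positive ($Y_i=1$) when $N_i\ge1$.

There are $m$ observed findings. We write $P(y)$ for the probability that $Y=y$, and $k=|y|$ for the number of positive findings, and we put $\bar k=E|Y|$. Logarithms are natural, $0^0=1$, and running times count arithmetic operations.

Our strategy avoids comparing the bound with $P(y)$, which we cannot compute. We compare it with a second distribution $Q$ that is generated along with the bound. Since $Q$ sums to one, it can seldom be much larger than $P$ on samples from $P$.

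### 2.1 UPPER BOUND FOR TWO-LEVEL NETWORK

We apply a variational transformation to the count of causes. Take $z_i=0$ for each negative finding and any $z_i\ge1$ for each positive one. Since $1[N=0]=0^N$ and $1[N\ge1]\le z^{N-1}$,

$$P(y)\le\frac{G(z)}{\prod_{i:y_i=1}z_i},\qquad G(z)=E\prod_i z_i^{N_i}=\prod_j\Big[1-p_j+p_j\prod_i(1-q_{ij}+q_{ij}z_i)\Big].\tag{1}$$

We fix the parameters one at a time. Start with $\mu_j=p_j$. For $i=1,\dots,m$ compute

$$\lambda_i=\sum_j\mu_jq_{ij},\qquad \pi_i=1-\prod_j(1-\mu_jq_{ij}).\tag{2}$$

Then read $y_i$. Set $z_i=0$ if $y_i=0$, and $z_i=\max(1,1/\lambda_i)$ if $y_i=1$. Record the factor $g_i$ and update:

$$g_i=\prod_j\big[1+\mu_jq_{ij}(z_i-1)\big],\qquad \mu_j\leftarrow\mu_j\,\frac{1+q_{ij}(z_i-1)}{1+\mu_jq_{ij}(z_i-1)}.\tag{3}$$

By induction, $\mu_j$ after step $i$ is the share of the second term in the $j$th factor of $G(z_1,\dots,z_i,1,\dots,1)$, and this value of $G$ equals $g_1\cdots g_i$. The right side of (1) is therefore

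$$U(y)=\prod_{i:y_i=0}g_i\prod_{i:y_i=1}\frac{g_i}{z_i}.$$

Step $i$ involves only the parents of finding $i$, so the cost is linear in the size of the network.

The number $\pi_i$ depends only on $y_1,\dots,y_{i-1}$. Hence

$$Q(y)=\prod_i\pi_i^{y_i}(1-\pi_i)^{1-y_i}\tag{4}$$

is a probability distribution on $\{0,1\}^m$.

If a factor of (4) vanishes, we stop and put $U(y)=Q(y)=0$. In that case $P(y)=0$. To see this, apply (1) to the first $i$ findings, letting $z_i\to\infty$ if $y_i=1$.

### 2.2 ACCURACY ON TYPICAL EVIDENCE

We compare $U$ and $Q$ factor by factor. A negative finding has $g_i=1-\pi_i$ exactly.

For a positive finding we use $g_i\le e^{\lambda_i(z_i-1)}$ and $\pi_i\ge1-e^{-\lambda_i}$. If $\lambda_i\le1$, then

$$\frac{g_i}{z_i}\le e\,\lambda_ie^{-\lambda_i}\le e\,(1-e^{-\lambda_i})\le e\,\pi_i .$$

This is essentially the one-variable estimate of Gurvits (2008, Lemma 3.3). If $\lambda_i>1$, then $g_i/z_i=1\le e(1-e^{-1})\le e\pi_i$. Thus $U(y)\le e^kQ(y)$.

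Finally, let $Y$ be drawn from $P$. Then $E[Q(Y)/P(Y)]\le\sum_yQ(y)=1$, and the Markov and Jensen inequalities give

$$\Pr\{\delta\,Q(Y)>P(Y)\}\le\delta,\qquad E\log\frac{Q(Y)}{P(Y)}\le0.\tag{5}$$

The first of these is the no-hypercompression inequality of coding theory (Grünwald, 2007). We have proved the following.

**Theorem 1.** *In every two-level noisy-OR network, $U(y)$ and $Q(y)$ are computable in linear time and satisfy*

$$P(y)\le U(y)\le e^{|y|}Q(y)\quad\text{for all }y,\qquad \sum_yQ(y)=1.$$

*If $Y$ is drawn from the network, then with probability at least $1-\delta$,*

$$\delta e^{-|Y|}\,U(Y)\le\delta\,Q(Y)\le P(Y)\le U(Y).$$

*Moreover $E\log[U(Y)/P(Y)]\le\bar k$.*

The upper end of the interval holds for all evidence. The lower end is a confidence statement about the evidence. We note four consequences.

(i) *Relative error.* Let $I=-\log P(y)/k$ be the information per positive finding. Jaakkola and Jordan measured accuracy by the relative error in log-likelihood. With probability $1-\delta$ this error is at most $(1+k^{-1}\log\delta^{-1})/I$ when $k\ge1$, and the bound is exact when $k=0$. The relative error thus tends to zero as $I$ grows.

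(ii) *Diagnosis.* Let $\mu_y$ be the product distribution with the final marginals $\mu_j$. Deriving (1) without summing over $S$ gives $P(S,y)\le U(y)\mu_y(S)$. Therefore

$$E\,\mathrm{KL}\big(P(\cdot\mid Y)\,\|\,\mu_Y\big)\le\bar k .$$

(iii) *Model error.* If the evidence comes from another distribution $P'$, then $E_{P'}\log(Q/P')\le0$. The mean log error is then at most $E_{P'}|Y|+\mathrm{KL}(P'\|P)$.

(iv) *Refinement.* Any smaller upper bound inherits the guarantee. One may minimize (1), whose logarithm is convex in the variables $\log z_i$, or take the minimum with earlier bounds.

### 2.3 COMPARISON WITH OTHER BOUNDS

The assumption on the evidence cannot be removed. Encode a set cover instance with $J$ sets by links $q_{ij}\in\{0,1\}$ and priors $p=2^{-b}$, and let every finding be positive. If the smallest cover has size $c$, then

$$p^c\,2^{-J}\le P(y)\le p^c\,2^J .$$

Taking $b$ polynomially large shows that it is NP-hard to approximate $\log P(y)$ to within any fixed polynomial in $k$.

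The change of transformation is needed as well. The bound of Jaakkola and Jordan (1996) uses

$$1-e^{-x}\le e^{\xi x-F(\xi)},\qquad e^{F(\xi)}=(\xi+1)(1+1/\xi)^\xi\le e(\xi+1).$$

Give each finding its own disease, with prior $p\le1/2$ and link probability $1/2$. A positive finding has probability $p/2$, but it contributes to that bound the factor

$$\min_{\xi\ge0}e^{-F(\xi)}(1-p+p2^\xi)\ge\frac1{e\,(1+\log_2(1/p))}.$$

The error per positive finding is unbounded as $p\to0$, even on typical evidence.

The connection with capacity holds beyond networks. Let $f$ be a polynomial with nonnegative coefficients $a_R$ that sum to one. For $R=(r_1,\dots,r_m)$ put

$$c_R=\prod_i\frac{(r_i/e)^{r_i}}{r_i!}\;\inf_{x>0}\frac{f(x)}{x^R}.$$

Gurvits (2008, Corollary 3.6) shows that $c_R\le a_R$ for every $R$ if $f$ and all its nonzero partial derivatives are log-concave on the positive orthant. The summed inequality needs much less.

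**Proposition 2.** *If $f$ is log-concave in each variable separately on the positive orthant, then $\sum_Rc_R\le1$.*

*Proof.* Fix $x'=(x_2,\dots,x_m)$. The tangent at $x_1=1$ gives $f(x)\le f(1,x')e^{\lambda(x_1-1)}$ for some $\lambda\ge0$. Hence

$$\sum_{r\ge0}\frac{(r/e)^r}{r!}\inf_{x_1>0}\frac{f(x)}{x_1^r}\le f(1,x')\sum_{r\ge0} e^{-\lambda}\frac{\lambda^r}{r!}=f(1,x').$$

A sum of infima over $x'$ is at most the infimum of the sum. So $\sum_Rc_R$ is at most the corresponding sum for $f(1,\cdot)$, and induction on $m$ finishes the proof. ∎

The proposition applies to the generating function of any sum of independent random vectors in $\{0,1\}^m$, since that function is a product of factors affine in each variable.

## 3 MULTI-LEVEL NOISY-OR NETWORKS

A general noisy-OR network is a directed acyclic graph on $n$ nodes, with a source $s$ that is always on. Each edge $(u,v)$ is open independently with probability $q_{uv}$. A node is on if an open path leads to it from $s$. Priors and leaks are edges out of $s$, and we may assume that every node is a descendant of $s$. Any $m$ nodes other than $s$ may be the findings.

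The *depth* $D$ is the number of edges on a longest path. The networks of Section 2 have depth two.

We first extend the bound to trees, and then reduce a general network to a tree.

### 3.1 UPPER BOUND FOR TREE NETWORK

A *tree network* is a rooted tree of depth at most $D$ in which the edge into node $b$ is open with probability $q_b$. The root is on, and $S_a$ denotes the state of node $a$. Some leaves are labelled by findings, and many leaves may share a label. A finding is positive if one of its leaves is on. This class includes every network in which findings have no children and each hidden node has a single parent.

Call $\phi=\prod_a\beta_a^{S_a}$, with all $\beta_a\ge0$, a *product function*. Its expectation is the value at the root of the recursion

$$M_a=\beta_a\prod_{b\text{ child of }a}(1-q_b+q_bM_b).$$

If $E\phi>0$, then reweighting the distribution by $\phi$ gives another tree network. Its edge probabilities are $q_bM_b/(1-q_b+q_bM_b)$. (If this denominator vanishes, the parent of $b$ is never on and the value is immaterial.)

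Appendix A proves the following transformation.

**Lemma 3.** *Suppose finding $i$ has probability $\pi>0$ in a tree network. In linear time one can compute a product function $\phi\ge Y_i$ with $E\phi\le e^D\pi$.*

Now process the findings in order. Let $\pi_i$ be the probability of finding $i$ in the current network.

* If $y_i=0$, take $\phi_i=1-Y_i$. This is the product function with $\beta_a=0$ on the leaves labelled $i$ and $\beta_a=1$ elsewhere.
* If $y_i=1$, take $\phi_i$ from Lemma 3.

Record $E\phi_i$ under the current network, and reweight by $\phi_i$. The product $U(y)$ of the recorded values equals the expectation of $\prod_i\phi_i$ in the original network, so it is at least $P(y)$. Define $Q$ by (4). If a factor of $Q$ vanishes, then $P(y)=0$ and we put $U(y)=0$. Comparing factors as before gives the next result.

**Theorem 4.** *In a tree network of depth at most $D$, one can compute $U(y)$ and $Q(y)$ with $O(m)$ passes over the tree, such that $P(y)\le U(y)\le e^{D|y|}Q(y)$ and $\sum_yQ(y)=1$.*

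### 3.2 ESTIMATE FOR GENERIC NETWORK

Unfolding a network into its tree of paths can create far too many active copies of a node. We prevent this by replacing each sufficiently heavy family of paths with one sure step.

The *level* of a node is the length of the longest path to it from $s$. The *span* of a pair $(u,v)$ is the level of $v$ minus the level of $u$. Certain pairs of positive span will be called *heavy*.

A *route* is a sequence of nodes with two properties:

* each consecutive pair is either heavy, with weight 1, or an edge that is not heavy, with weight $q_{uv}$;
* no non-consecutive pair is heavy.

The weight of a route is the product of the weights of its steps. Every contiguous part of a route is again a route.

We decide which pairs are heavy in order of increasing span. Treat $(u,v)$ provisionally as not heavy, and let $w(u,v)$ be the total weight of the routes from $u$ to $v$. This depends only on decisions about smaller spans. Declare $(u,v)$ heavy if $w(u,v)\ge1$. In that case the single step becomes the only route from $u$ to $v$. The final total weight is thus $\min(1,w(u,v))$ in either case.

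The routes starting at $s$ form a tree, rooted at the trivial route $(s)$. Use the step weights as its edge probabilities, and call a route that ends at $v$ a *copy* of $v$. The tree has depth at most $D$ and is built in time $n^{O(D)}$. Appendix B proves that it dominates the network at a cost that does not depend on $n$.

**Lemma 5.** *(a) The network and the tree can be coupled so that every node that is on has a copy that is on. (b) The expected number of copies of $v$ that are on is at most $(2D)^{D^2}\Pr\{v\text{ is on}\}$.*

The tree has too many positive findings, so we thin them. Attach to each copy of finding $i$ a leaf labelled $i$, with edge probability

$$\alpha=\tfrac12\,\delta\,(2D)^{-D^2}.$$

Let $P^*$ be the likelihood of the resulting tree network. Let $Q$ be the distribution that Theorem 4 provides for it, so that $Q(y)\ge e^{-(D+1)k}P^*(y)$.

Let $T$ be the number of copies of findings that are on. Under the coupling, when $Y=y$ each positive finding has a copy that is on. We can produce $y$ in the tree network by opening the new edge at one such copy for each positive finding, and closing it at all other copies that are on. Jensen's inequality and $1-\alpha\ge e^{-2\alpha}$ give

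$$P^*(y)\ge P(y)\,\alpha^k\,E\big[(1-\alpha)^T\mid Y=y\big]\ge P(y)\,\alpha^k\,e^{-2\alpha E[T\mid Y=y]}.$$

Therefore

$$\log\frac{P(y)}{Q(y)}\le\Big(D+1+\log\frac1\alpha\Big)k+2\alpha E[T\mid Y=y].$$

By Lemma 5(b), the last term has mean at most $\delta\bar k$. It thus exceeds $\bar k$ with probability at most $\delta$. Together with (5), this proves the following.

**Theorem 6.** *Let $C_D=D^2\log(2D)+D+2$ and $0<\delta\le1$. For every noisy-OR network of depth $D$ there is a distribution $Q$ whose values are computable deterministically in time $n^{O(D)}$, with the following property. If $Y$ is drawn from the network, then with probability at least $1-2\delta$,*

$$-\log\frac1\delta\;\le\;\log\frac{P(Y)}{Q(Y)}\;\le\;\Big(C_D+\log\frac1\delta\Big)|Y|+\bar k .$$

*The choice $\delta=1$ gives $\mathrm{KL}(P\|Q)\le(C_D+1)\bar k$.*

## 4 LIMITS ON EFFICIENT UPPER BOUNDS

An *efficient upper bound* is a deterministic polynomial-time algorithm that returns $B(y)\ge P(y)$ for every network in a given class and every $y$. It has *rate* $c\ge0$ if there is a constant $b$ such that every network in the class satisfies

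$$\Pr\big\{\log[B(Y)/P(Y)]\le c|Y|+b\big\}\ge0.9 .\tag{6}$$

Theorem 1 gives rate one for two-level networks.

### 4.1 RANDOM CONSTRAINT HYPOTHESIS

Let $r$ be prime and let $\ell\in\{2,3\}$. Choose one nonzero vector on each line through the origin of $\mathbb F_r^\ell$. A *codeword* is the list of values of a linear functional on these vectors. There are $r^\ell$ codewords, of length $K=(r^\ell-1)/(r-1)$. Any two coordinates of a random codeword are independent and uniform. When $\ell=2$, every codeword has a zero coordinate.

Take variables $x_1,\dots,x_t\in\mathbb F_r$. A *literal* is a pair $(v,a)$, and it is true if $x_v=a$. A *constraint* is a list of $K$ literals $(v_h,a_h)$. It is satisfied if $(x_{v_h}-a_h)_{h\le K}$ is a codeword. A random instance has $\Delta t$ constraints, with all literals independent and uniform.

**Hypothesis R.** *For every fixed $r$, $\ell$, $\Delta$ and $\eta>0$, no randomized polynomial-time algorithm does both of the following for all large $t$:*

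* *it rejects a random instance with probability at least $2/3$;*
* *it rejects with probability at most $1/3$ each instance in which a fraction $1-\eta$ of the constraints can be satisfied.*

This hypothesis is unproved. It is a large-alphabet version of the hypotheses of Feige (2002) and of Barak, Kindler and Steurer (2013). As evidence for it, Kothari et al. (2017) show that sum-of-squares proofs need degree linear in $t$ to refute such random instances.

**Theorem 7.** *Assume Hypothesis R.*

*(a) No efficient upper bound has rate $c<1$ on two-level noisy-OR networks.*

*(b) No efficient upper bound has any finite rate on noisy-OR networks of depth three. This remains true if $c|Y|$ in (6) is replaced by $c(|Y|+\bar k)$.*

Under the hypothesis, then, the constant in Theorem 1 is optimal, and the estimate of Theorem 6 cannot be turned into a strict bound of comparable accuracy.

### 4.2 HIDING AN INSTANCE IN A NETWORK

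Both parts use one construction. The evidence is mostly noise, but a nearly satisfiable instance would provide a much better explanation of it. An accurate upper bound excludes that explanation and so refutes the instance. The passage from random constraints to set systems follows the approach of Feige (2002).

Fix rational constants $\rho\le1/4$ and $\epsilon\le1/20$, with $1/\rho$ an integer, and put $\kappa=\rho m$. The network has three kinds of causes:

* a *background* disease, with prior $1-1/m$ and link probability $\rho$ to every finding;
* a leak of probability $q_0=\epsilon\rho/200$ at every finding;
* $J$ further diseases, each with prior $p=\epsilon\kappa/(200Jd)$ and a *list* of $d$ independent uniform elements of $\{1,\dots,m\}$.

A disease of the third kind can cause only the findings on its list. Put

$$\tau=\rho^{(1-2\epsilon)\kappa}e^{-(1-2\rho)\kappa}.$$

We claim that for large $m$, whatever the lists, with probability at least $0.98$,

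$$(1-\epsilon)\kappa\le|Y|\le(1+2\epsilon)\kappa\tag{7}$$

and $P(Y)\le m\tau$.

To see this, let $A$ be the set of findings that have a cause other than the background. Then $E|A|\le\epsilon\kappa/100$. Let $\mathcal G$ be the event that $|A|\le\epsilon\kappa$ and that the background is on and causes between $(1-\epsilon)\kappa$ and $(1+\epsilon)\kappa$ findings. This event has probability at least $0.99-o(1)$, and it implies (7).

Given $A\subseteq y$ and an active background, $Y=y$ has probability $\rho^{|y|-|A|}(1-\rho)^{m-|y|}$. Hence $\Pr\{\mathcal G,\,Y=y\}\le\tau$ for every $y$. At most $1/(m\tau)$ vectors have $P(y)>m\tau$, so together they account for probability at most $1/m$ within $\mathcal G$. This proves the claim.

The refutation algorithm draws such a network and samples its states. The lists of the diseases that are off are independent of those states and of $Y$. If (7) fails, the algorithm does not reject. Otherwise it rewrites some of these lists using the instance, in a way that preserves their conditional law when the instance is random.

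For a random instance, therefore, $Y$ is still a sample from the rewritten network. If $B$ has rate $c$, then with probability at least $0.88$ we have both (7) and

$$-\frac1\kappa\log B(Y)\ge(1-2\epsilon)\log\frac1\rho+1-2\rho-(1+2\epsilon)c-o(1).\tag{8}$$

Appendices C and D give the two rewritings. In each, a nearly satisfiable instance makes $P(Y)$ too large for (8).

## 5 DISCUSSION AND FUTURE WORK

On the evidence that it generates, every two-level noisy-OR network has a likelihood that can be bounded in linear time to about one nat per positive finding. A comparable estimate exists at every fixed depth. Under Hypothesis R, the restriction of accurate strict upper bounds to two levels cannot be lifted for general networks, although Theorem 4 lifts it for trees.

The guarantees are informative when each positive finding carries several nats of information. They say little when most findings are positive and predictable. They also do not cover records in which positive findings are reported selectively, as happens in clinical data.

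Three questions remain open. The first is whether the running time in Theorem 6 can be polynomial at unbounded depth. The second is the true dependence of the error on depth. The third is whether the error $O(k\log k)$ is attainable by a strict upper bound at depth three.

## A TREE TRANSFORMATION

We prove Lemma 3. Let $Y^a$ indicate that some leaf labelled $i$ in the subtree of $a$ is on, and put $\pi_a=\Pr\{Y^a=1\mid S_a=1\}$. These numbers are computed in one upward pass. Let $h$ denote $D$ minus the depth of $a$.

For each $z\ge1$ we construct a product function $\phi_{a,z}$ on the subtree of $a$ such that

$$\phi_{a,z}\ge z^{Y^a},\qquad E[\phi_{a,z}\mid S_a=1]\le1+e^h\pi_a(z-1).\tag{9}$$

Such a function equals 1 when $a$ is off.

At a leaf, take $z^{S_a}$ if the label is $i$, and take 1 otherwise. At an internal node with children $b$, put

$$\lambda=\sum_bq_b\pi_b,\qquad\Lambda=e^{h-1}\lambda,\qquad\zeta=\min\{z,\max(1,1/\Lambda)\},$$

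with $1/0=\infty$, and define

$$\phi_{a,z}=(z/\zeta)^{S_a}\prod_b\phi_{b,\zeta}.$$

Every factor is at least one. If $Y^a=1$, then $a$ is on and some child contributes at least $\zeta$. This gives the first part of (9).

By induction, the conditional expectation is at most

$$\psi(z)=(z/\zeta)\,e^{\Lambda(\zeta-1)}.$$

We also have $\pi_a\ge1-e^{-\lambda}\ge\lambda e^{-\lambda}$.

If $\Lambda<1$, then $\psi(z)$ equals $e^{\Lambda(z-1)}$ up to $z=1/\Lambda$ and equals $z\Lambda e^{1-\Lambda}$ afterwards. So $\psi(1)=1$, and its slope is at most

$$\Lambda e^{1-\Lambda}\le e^h\lambda e^{-\lambda}\le e^h\pi_a .$$

If $\Lambda\ge1$, then $\psi(z)=z$. In this case $\pi_a\ge1-\exp(-e^{1-h})\ge e^{-h}$. So (9) holds in both cases.

At the root, $\pi>0$ implies $\Lambda>0$. The function $\phi=\phi_{\mathrm{root},z}/z$ is the same for all $z\ge\max(1,1/\Lambda)$, and it satisfies $\phi\ge Y_i$. Dividing (9) by $z$ and letting $z\to\infty$ gives $E\phi\le e^D\pi$. One downward pass computes its factors. ∎

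## B UNFOLDING INTO A TREE

We prove Lemma 5. Replacing a heavy family by a sure step is akin to the closure under quasi-sunflowers in Rossman (2010).

**Part (a).** Visit the nodes in topological order, and decide the outgoing edges of each node when it is visited. If the node is off, use fresh coins.

Suppose $u$ is on. By induction it has a copy $\gamma$ that is on. We can choose $\gamma$ by looking only at tree edges that leave copies of earlier nodes. Now consider an edge $(u,v)$.

* Suppose some node of $\gamma$ forms a heavy pair with $v$. Cut $\gamma$ at the first such node and append $v$. The result is a route whose last step has weight one, so it is a copy of $v$ that is on. Decide $(u,v)$ by a fresh coin.
* Otherwise $\gamma$ followed by $v$ is a route, and its last step has weight $q_{uv}$. Open $(u,v)$ exactly when this tree edge is open.

The coins used at $u$ have not been examined before, so the network has the correct law. Whenever $(u,v)$ is open and $u$ is on, $v$ has a copy that is on.

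**Part (b).** The expected number of copies of $v$ that are on is $\min(1,w(s,v))$.

Give each edge $D$ independent coins, each showing heads with probability $q_{uv}/D$. The chance of at least one head is at most $q_{uv}$, so it suffices to find paths along edges that have a head.

We claim the following for each pair $(u,v)$ of span $\sigma$. With probability at least

$$(2D)^{-\sigma^2}\min(1,w(u,v)),$$

there is a path from $u$ to $v$ on which every edge has a head among its first $\sigma$ coins. Part (b) is the case $u=s$. We use induction on $\sigma$ and write $w=w(u,v)$.

Consider the provisional routes that define $w$. Call their non-heavy steps *ordinary*. Open the edges independently with probabilities $q$, and let $X$ count the routes whose ordinary steps are all open. Then $EX=w$.

Condition on one such route $\gamma$ being open, and group all the routes by the set $F$ of ordinary steps that they share with $\gamma$.

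* The group with $F=\emptyset$ contributes at most $w$ to the conditional mean of $X$.
* For $F\ne\emptyset$, deleting $F$ cuts a route into pieces whose endpoints are determined by $F$. Each piece is trivial or is a route of smaller span. The routes between two given endpoints have total weight at most one, so this group contributes at most one.

There are at most $2^\sigma-1$ nonempty sets $F$. Thus $EX^2\le w(w+2^\sigma-1)$, and the Cauchy–Schwarz inequality gives

$$\Pr\{X>0\}\ge\frac{w}{w+2^\sigma-1}\ge2^{-\sigma}\min(1,w).$$

The heads of coin $\sigma$ can be obtained by keeping each open edge with probability $1/D$. So with probability at least $(2D)^{-\sigma}\min(1,w)$, some provisional route has heads on coin $\sigma$ at all its ordinary steps. Choose such a route using those coins only.

Its heavy steps have spans $\sigma_a\le\sigma-1$, with $\sum_a\sigma_a\le\sigma$. By induction, each is bridged by a path on the earlier coins with probability at least $(2D)^{-\sigma_a^2}$. These are increasing events of independent coins, so the probability that all occur is at least the product of their probabilities (Harris, 1960). They are independent of coin $\sigma$. Since $\sum_a\sigma_a^2\le\sigma(\sigma-1)$, the claim follows. ∎

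## C TWO-LEVEL REDUCTION

We prove Theorem 7(a). Suppose $B$ has rate $c<1$. Fix $\rho\le(1-c)/4$. Then choose $\epsilon$ small, $r$ large and $d$ large, in that order. Use instances with $\ell=2$, $\Delta=2d$ and $\eta=\epsilon$. Put

$$\kappa=td,\qquad J=4rt\,\big\lceil((1-\epsilon)\rho)^{-d}\big\rceil .$$

Each disease of the third kind is linked with probability one to the findings on its list.

**Rewriting.** Assume (7). The list of a disease that is off lies within the positive findings with probability $(k/m)^d\ge((1-\epsilon)\rho)^d$, independently for each such disease. With probability $1-o(1)$ at least $rt$ of these lists do so. If there are fewer, the algorithm does not reject. Otherwise, identify the first $rt$ of them with the $rt$ literals, and replace them as follows.

Match the positive findings to the first $k\le2\kappa$ constraints. For each positive finding, draw a sequence of independent uniform literals whose length is Poisson with mean $(1+\epsilon)r$. If the length is at least $r+1$, overwrite the first $r+1$ entries with the literals of its constraint. Otherwise call the finding *short*.

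For each literal, list the findings in whose sequences it occurs, with multiplicity and in random order. Truncate this list to length $d$, or pad it with independent uniform positive findings. (All sampling here and in Appendix D can be done with negligible error.)

For a random instance, overwriting does not change the law of the sequences. By Poisson splitting, the lists before truncation are independent. Each consists of independent uniform positive findings and has Poisson length with mean

$$\nu=(1+\epsilon)k/t\le(1+4\epsilon)d .$$

The final lists therefore have the required conditional law.

**Checks.** The algorithm checks two conditions:

* at most $\epsilon\kappa$ findings are short;
* the amounts by which the list lengths exceeded $\nu$ sum to at most $\epsilon\kappa$.

For a random instance, Markov's inequality shows that each holds with probability at least $0.99$. Indeed, the chance of being short tends to zero as $r$ grows. The total excess has mean at most $rt\sqrt{2d}$, which is at most $\epsilon\kappa/100$ for large $d$.

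**Nearly satisfiable instances.** Suppose the checks pass and some assignment satisfies a fraction $1-\epsilon$ of the constraints. Consider the $t$ diseases of its true literals. They have no links to negative findings.

Every satisfied constraint contains a true literal. So a positive finding is missed by these diseases only if it is short, or its constraint is violated, or it was lost in truncation. These cases account for at most $\epsilon\kappa$, $2\epsilon\kappa$ and $5\epsilon\kappa$ findings respectively.

Turn on exactly these $t$ diseases, turn off the background, and explain the missed findings by the leak. This gives

$$P(Y)\ge L:=m^{-1}\,p^t(1-p)^J\,q_0^{8\epsilon\kappa}(1-q_0)^m .$$

Substituting the parameters,

$$-\frac1\kappa\log L\le\log\frac1{(1-\epsilon)\rho}+\frac1d\log\frac{1600r}\epsilon+8\epsilon\log\frac1{q_0}+\epsilon+o(1).$$

Put $\theta=\log(1/\rho)+(1-c)/4$. For small $\epsilon$ and large $d$ and $t$, the last expression is below $\theta$, while the right side of (8) is above $\theta$.

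The algorithm rejects when the checks pass and $B(Y)<e^{-\theta\kappa}$. It never rejects a nearly satisfiable instance, because then $B(Y)\ge P(Y)\ge L$. It rejects a random instance with probability at least $0.86-o(1)$. This contradicts Hypothesis R. ∎

## D THREE-LEVEL REDUCTION

We prove Theorem 7(b). Suppose $B$ has rate $c$, and let $r$ be a prime that is large in terms of $c$. Use instances with $\ell=3$, $\Delta=8r^3$ and $\eta=1/2$. Put

$$\rho=1/r,\quad\epsilon=1/20,\quad m=rt,\quad\kappa=t,\quad d=r^2+r+1,\quad J=8r^3t .$$

Add $m$ intermediate nodes. Node $i$ is linked only to finding $i$, with probability $1/2$. Each disease of the third kind is linked with probability one to the intermediate nodes on its list. The network has depth three.

**Rewriting.** Assume (7). Number the literals $0,\dots,m-1$ and the negative findings $0,\dots,m-k-1$. An *image* of literal $a$ is the negative finding

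$$\lfloor(a+u)(m-k)/m\rfloor,$$

where $u$ is a fresh uniform number in $[0,1)$. A uniform literal has a uniform image, and each literal has at most two possible images.

Match the $J$ diseases to the constraints. Shift each constraint by adding an independent random codeword to the values of its literals. For each disease that is off, and each position in its list that holds a negative finding, substitute an image of the literal in the same position of the shifted constraint. Leave the other positions unchanged. For a random instance, this preserves the conditional law of the lists.

**Nearly satisfiable instances.** Fix an assignment that satisfies half of the constraints. Let $W$ be the set of possible images of its true literals, so that $|W|\le2t$.

After shifting, a satisfied constraint consists entirely of true literals with probability $r^{-3}$. Its disease is off with probability at least $1/2$. These events are independent. The expected number of diseases with both properties is at least $2t$. So with probability $1-o(1)$ there are at least

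$$h=\lceil m/d\rceil\le t/r$$

of them, where the inequality holds for large $t$. Select the first $h$. Every negative finding on their lists lies in $W$.

The original lists of the selected diseases consist of $hd\ge m$ uniform entries, independent of $Y$ and of the selection. Each positive finding therefore appears among them with probability at least $1-1/e$. These appearances are pairwise negatively correlated. By Chebyshev's inequality, with probability $1-o(1)$ the lists contain at least half of the positive findings.

Now turn on exactly the selected diseases and turn off the background. Open the links from intermediate nodes to positive findings, and close the links into $W$. Explain the remaining positive findings by the leak. This gives

$$P(Y)\ge m^{-1}\,p^h(1-p)^J\,2^{-k-2t}\,q_0^{k/2}(1-q_0)^m .$$

Here $k\le1.1t$, $q_0=1/(4000r)$ and $\log(1/p)=O(\log r)$. Hence, for large $t$ and an absolute constant $C$,

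$$-\frac1t\log P(Y)\le0.55\log r+C .$$

**Conclusion.** For a random instance, (8) gives

$$-\frac1t\log B(Y)\ge0.9\log r-1.1c-o(1)$$

with probability at least $0.88$. These networks have $\bar k\le1.1t$, so allowing the term $c\bar k$ in (6) only changes $1.1c$ to $2.2c$.

The algorithm rejects when (7) holds and $\log B(Y)<-0.7\,t\log r$. For large $r$ it rejects a random instance with probability at least $0.88$. It rejects an instance in which half of the constraints can be satisfied with probability $o(1)$. This contradicts Hypothesis R. ∎
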